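# SHARP BOUNDS FOR A LARGE BARRIER UPDATE IN LO IN TERMS OF THE GROWTH OF THE VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many Newton systems are needed in linear optimization (LO) to pass from the $\mu$-center to the $(1-\theta)\mu$-center, for fixed $\theta$ and a fixed proximity threshold. If no primal or dual variable grows by more than a factor $t\ge 1$ between the two centers, then $O(t\log n)$ systems suffice, whatever the shape of the central path between them. For large $t$ and $n$, $\Omega(\min\{t,\sqrt n\})$ systems are necessary. If instead the generalized logarithmic barrier function $\Psi_p$, $p\in[0,1]$, of the normalized growth factors is at most $\Gamma\ge 2n/(1-\theta)$, then the exact worst-case order is $\min\{\Gamma^{1/(2+p)},\sqrt n\}$. For $\Gamma=\Theta(n)$ this runs from $\sqrt n$ to $n^{1/3}$. The methods need no knowledge of $t$ or $\Gamma$. Only Newton systems are counted. The lower bounds hold for all deterministic methods that access the constraint matrix only through such systems.

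**AMS Subject Classification:** 90C05, 90C51, 90C60

**Key Words:** linear optimization, interior-point method, large-update method, kernel function, lower complexity bound

## 1. Introduction

Since Karmarkar [10], interior-point methods (IPMs) have been compared by the number of linear systems that they solve. We consider the pair of problems

$$(P)\quad \min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbf R^{m\times n}$ has rank $m$, $n\ge2$, and both problems are strictly feasible. Products, quotients and functions of vectors are coordinatewise, and $\mathbf e$ is the all-one vector. The *Newton system* with scaling $d>0$ and right-hand side $h$ is

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad d^{-1}\Delta x+d\,\Delta s=h. \tag{1}$$

Every search direction based on a kernel function is obtained from one such system.

El Ghami, Ivanov, Roos and Steihaug [8] studied kernel functions with a growth term of degree $1+p$. Their iteration bounds are $O(n\log\frac n\epsilon)$ for large updates and $O(\sqrt n\log\frac n\epsilon)$ for small updates. Neither bound depends on $p$, and the authors point to the remaining gap between theory and computation. Other kernel functions and neighborhoods bring the large-update bound close to, or down to, the small-update bound [1, 5, 15]. These bounds do not tell which updates are cheap and which are expensive.

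We show that the growth term gives a sharp worst-case answer to this question when it is applied to the change of the variables between two centers.

### 1.1. Barrier Function

The barrier function of [8] is

$$\Psi_p(v)=\sum_{i=1}^n\psi_p(v_i),\qquad \psi_p(t)=\frac{t^{1+p}-1}{1+p}-\log t,\qquad p\in[0,1].$$

We fix $\theta\in(0,1)$ and $\tau>0$. All implied constants depend on these two numbers only. A strictly feasible pair $(x,s)$ is *$\mu$-centered* if $\Psi_p(\sqrt{xs/\mu})\le\tau$. A *barrier update* is the task of computing a $\mu_+$-centered pair from a $\mu$-centered pair, where $\mu_+=(1-\theta)\mu$.

Let $(x(\mu),s(\mu))$ denote the $\mu$-center. The *growth vector* $\gamma$ of the update is given by

$$\gamma_i=\frac1{\sqrt{1-\theta}}\max\left\{\frac{x_i(\mu_+)}{x_i(\mu)},\ \frac{s_i(\mu_+)}{s_i(\mu)}\right\},$$

and its *growth index* by

$$g(\gamma)=\min\Big\{t\ge1:\ \sum_{i=1}^n\max\{\gamma_i-t,0\}\le t^2\Big\}. \tag{2}$$

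A *method* receives $b$, $c$, $\mu$ and the starting point. It may choose any pairs $(d,h)$, one after another, and receives the solutions of (1). It has no other access to $A$. Its remaining computations are exact and are not counted.

### 1.2. Main Results

**Theorem 1.** *There is a deterministic method that performs every barrier update with*

$$O\left(g\log\left(2+\frac n{g^2}\right)\right)$$

*Newton systems, where $g=g(\gamma)$ is not known to the method. It uses $O(\log^2n)$ different scalings. The number of systems is always $O(\sqrt n)$, and it is $O(t\log n)$ if $\|\gamma\|_\infty\le t$.*

**Theorem 2.** *Let $t$ and $n$ be sufficiently large. Every deterministic method that performs all barrier updates with $\|\gamma\|_\infty\le t$ needs $\Omega(\min\{t,\sqrt n\})$ Newton systems for one of them.*

For the classes defined by $\Psi_p$ no logarithmic factor is lost.

**Theorem 3.** *Let $p\in[0,1]$ and $\Gamma\ge2n/(1-\theta)$, and let $n$ be sufficiently large. On the barrier updates with $\Psi_p(\gamma)\le\Gamma$, the least worst-case number of Newton systems of a deterministic method is*

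$$\Theta\left(\min\left\{\Gamma^{\frac1{2+p}},\ \sqrt n\right\}\right).$$

*One method attains this order for all $p$ and $\Gamma$.*

For $\Gamma=2n/(1-\theta)$ the order is $n^{1/(2+p)}$, and the class with $p=0$ contains every barrier update. We do not improve the general $O(\sqrt n)$ bound. Note also that $p$ describes here a class of problems, whereas in [8] it describes a search direction.

Earlier instance-dependent bounds use the curvature integral of Sonnevend et al [17] or the straight-line complexity of Allamigeon et al [3]. Both depend on the whole path, while $\gamma$ depends only on its two endpoints. The exponent $1/3$ is known for special problems, see Christiano et al [7] and Vladu [19]. Lee and Sidford [11] replace $\sqrt n$ by $\sqrt m$, up to logarithms, with a randomized method. The lower bounds of Todd and Ye [18], Mut and Terlaky [13] and Allamigeon et al [2] restrict the search directions or the neighborhood. Ours restrict neither, and use a resisting oracle in the sense of Nemirovski and Yudin [14].

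The closest earlier work is that of Jiang, Kyng and Zöcklein [9], who solve dense LO problems in matrix multiplication time. They write the next center as a fixed point of a nonexpansive map, using a smoothing function as in Chen and Harker [6]. We take this formulation, and the monotonicity calculation behind Lemma 4, from them. Iterating the map is a form of Peaceman–Rachford splitting [12]. Paying separately for a few large coordinates resembles the treatment of outlying eigenvalues in conjugate gradient methods [4].

When $\|\gamma\|_\infty\le t$, the barrier Hessian may vary by a factor of order $t^4$. The usual estimates for iterations preconditioned by the old Newton matrix are then of order $t^2\log n$. We reduce $t^2$ to $t$ by a different scaling, namely the geometric mean of the current estimate and a fixed anchor.

Section 2 describes the algorithm, and Section 3 collects the properties of the proximity measures. Section 4 analyzes one stage of the algorithm. The upper bounds are proved in Section 5 and the lower bounds in Section 6. Section 7 lists what remains open.

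## 2. Preliminaries

### 2.1. The Central Path

Let $L$ be the null space of $A$. We call $(x,s)$ an *affine pair* if $Ax=b$ and $s-c\in L^\perp$, with no sign conditions. Any two affine pairs satisfy

$$(x-x')^T(s-s')=0. \tag{3}$$

The $\mu$-center is the unique positive affine pair with $xs=\mu\mathbf e$, see Roos et al [16].

Let $(x^*,s^*)$ be the center to be computed. For an estimate $\xi>0$ of $x^*$, feasible or not, define

$$\chi_i(\xi)=\max\left\{\frac{\xi_i}{x_i^*},\frac{x_i^*}{\xi_i}\right\},\qquad \phi_i(\xi)=\frac{\xi_i}{x_i^*}+\frac{x_i^*}{\xi_i}-2,\qquad \Phi(\xi)=\sum_{i=1}^n\phi_i(\xi).$$

The function $\Phi$ is convex, and

$$\chi_i-2\le\phi_i\le\chi_i,\qquad \log^2\chi_i\le\phi_i. \tag{4}$$

### 2.2. New Search Direction

Dividing $c$ by the target value of $\mu$, we may assume in the description and analysis of the algorithm that $x^*s^*=\mathbf e$.

Fix $d>0$. For $h\in\mathbf R^n$ let $(x,s)$ be the unique affine pair with $d^{-1}x+ds=h$, and put $R(h)=d^{-1}x-ds$. Once some affine pair is known, $R(h)$ costs one Newton system. The map $R$ is affine. Its linear part $Q$ is the orthogonal reflection in the subspace $d^{-1}L$. A column of $Q$ also costs one Newton system.

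For $z\in\mathbf R^n$ put

$$f(z)=\sqrt{z^2+4\mathbf e},\qquad \xi(z)=\tfrac12d\,(f(z)+z).$$

Then $\xi=\xi(z)$ is the positive solution of $\xi/d-d/\xi=z$, and $\xi/d+d/\xi=f(z)$. The search direction is

$$r(z)=R(f(z))-z.$$

It vanishes at $z^*=x^*/d-d/x^*$.

### 2.3. Generic Algorithm for LO

The algorithm consists of stages of the form shown in Figure 1. The scaling is fixed during a stage. A coordinate that moves a distance $\rho$ enters a set $T$, and from then on its equation is solved exactly.

---

**Input:** an estimate $\xi^0>0$; an anchor $\eta>0$; a radius $\rho>0$; an integer $K\ge1$.

1. Set $d:=\sqrt{\xi^0\eta}$, $\ z^0:=\xi^0/d-d/\xi^0$, $\ z:=z^0$, $\ T:=\emptyset$.
2. For $j=1,\dots,K$:
   - change $z_T$ so that $r_T(z)=0$;
   - set $r:=r(z)$ and $\xi^j:=\xi(z)$;
   - let $\alpha_j$ be the largest $\alpha\in[0,1]$ with $|z_i+\alpha r_i-z_i^0|\le\rho$ for all $i\notin T$;
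   - set $z:=z+\alpha_jr$;
   - if $\alpha_j<1$, add to $T$ one index $i\notin T$ with $|z_i-z_i^0|=\rho$.

**Output:** $\bar\xi:=\sum_j\alpha_j\xi^j\big/\sum_j\alpha_j$.

---

Figure 1: One stage of the algorithm

## 3. Properties of the Barrier Function

**Lemma 4.** *One has*

$$2r(z)^T(z^*-z)=\|r(z)\|^2+4\Phi(\xi(z)).$$

*Proof.* Put $\xi=\xi(z)$, $a=(\xi-x^*)/d$ and $a'=d/\xi-d/x^*$. Then $z-z^*=a-a'$, $f(z)-f(z^*)=a+a'$ and $a^Ta'=-\Phi(\xi)$. Since $Q$ is orthogonal,

$$\|z+r(z)-z^*\|^2=\|a+a'\|^2=\|z-z^*\|^2-4\Phi(\xi).$$

Expanding the left-hand side gives the lemma. □

The next lemma is the reason for our choice of scaling. The factor that converts $\phi_i$ into a squared distance depends on the anchor only, however poor the estimate is.

**Lemma 5.** *If $d=\sqrt{\xi^0\eta}$, then $(z_i^*-z_i^0)^2\le4\,\chi_i(\eta)\,\phi_i(\xi^0)$ for all $i$.*

*Proof.* One has

$$z^*-z^0=(x^*-\xi^0)\left(\frac1d+\frac d{x^*\xi^0}\right)=\frac{x^*-\xi^0}{\sqrt{x^*\xi^0}}\left(\sqrt{\frac{x^*}\eta}+\sqrt{\frac\eta{x^*}}\right).$$

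In coordinate $i$ the square of the first factor is $\phi_i(\xi^0)$, and the square of the second is at most $4\chi_i(\eta)$. □

### 3.1. Relation between $\Psi_p$ and $\Phi$

**Lemma 6.** *There is a constant $\kappa\ge2$, depending only on $\tau$, with the following property. If $(x,s)$ is $\mu$-centered and $\xi=\sqrt{\mu x/s}$, then $\Phi(\xi)\le\kappa$ and $\chi(\xi)\le\kappa\mathbf e$ with respect to $x^*=x(\mu)$.*

*Proof.* Let $v=\sqrt{xs/\mu}$, so that $x=v\xi$ and $s=\mu v/\xi$. Applying (3) to $(x,s)$ and the $\mu$-center gives

$$\sum_iv_i\phi_i(\xi)=\sum_i(v_i-1)^2.$$

Since $\psi_0\le\psi_p$, we have $\Psi_0(v)\le\tau$. Hence all $v_i$ lie in a compact subinterval of $(0,\infty)$ that depends only on $\tau$. On this interval $(t-1)^2=O(\psi_0(t))$. Thus $\Phi(\xi)=O(1)$, and (4) bounds $\chi(\xi)$. □

Put $\tau_0=\min\{\tau,\frac12\}$. The *test at $\xi$* computes the affine pair with $x/\xi+\xi s=2\mathbf e$, and accepts it if $\|x/\xi-\xi s\|^2\le4\tau_0$.

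**Lemma 7.** *An accepted pair is $1$-centered for every $p\in[0,1]$. If $\Phi(\xi)\le\tau_0/5$, then the test accepts.*

*Proof.* With $d=\xi$, the vector $r=x/\xi-\xi s$ equals $r(0)$. One has $x/\xi=\mathbf e+r/2$ and $\xi s=\mathbf e-r/2$. For an accepted pair these vectors are positive, and $v_i^2=1-r_i^2/4\in[\frac12,1]$. Hence $\psi_p(v_i)\le-\log v_i\le r_i^2/4$, so $\Psi_p(v)\le\tau_0$.

Lemma 4 gives $\|r(0)\|\le2\|z^*\|$. Moreover $(z_i^*)^2=\phi_i(\phi_i+4)\le5\phi_i$ if $\Phi(\xi)\le1$. Thus $\|r\|^2\le20\Phi(\xi)$, which proves the second assertion. □

### 3.2. Growth Behavior of the Variables

By (2), the function $g$ is monotone on vectors $w\ge\mathbf e$. It satisfies $g(w)\le\|w\|_\infty$, $g(w)\le\sqrt{\mathbf e^Tw}$ and $g(\kappa w)\le\kappa g(w)$.

**Lemma 8.** *Every barrier update has $\gamma\ge\mathbf e$ and $\mathbf e^T\gamma\le2n/\sqrt{1-\theta}$. Let $(x,s)$ be its starting pair and $\eta=\sqrt{\mu_+x/s}$. Then, with respect to $x^*=x(\mu_+)$,*

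$$\chi(\eta)\le\kappa\gamma,\qquad \Phi(\eta)\le\frac{2\kappa n}{\sqrt{1-\theta}}.$$

*Proof.* The two ratios in the definition of $\gamma_i$ have product $1-\theta$, so $\gamma_i\ge1$. By (3), applied to the two centers, the sum of all $2n$ ratios is $(2-\theta)n$. This bounds $\mathbf e^T\gamma$.

Finally $\gamma=\chi(\sqrt{1-\theta}\,x(\mu))$. By Lemma 6, $\eta$ is within a factor $\kappa$ of $\sqrt{1-\theta}\,x(\mu)$. The bound on $\Phi(\eta)$ follows from (4). □

## 4. Analysis of the Algorithm

**Lemma 9.** *A stage is well defined for every input. It uses at most $2K$ Newton systems, all with the same scaling.*

*Proof.* Fix the coordinates of $z$ in the complement $\bar T$ of $T$. By Lemma 4,

$$2r_T(z)^T(z^*-z)_T\ \ge\ 4\Phi(\xi(z))-\|(z^*-z)_{\bar T}\|^2.$$

The right-hand side is positive when $z_T$ lies on a sufficiently large sphere about $z_T^*$. By Brouwer's theorem, $r_T$ has a zero inside this sphere. Also $\alpha_1>0$, so the output is defined.

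We compute column $i$ of $Q$ when $i$ enters $T$, and we evaluate $R(f(z))$ once at the start of each iteration. These data give $r(z)$ explicitly as a function of $z_T$. So no further system is needed in that iteration. □

### 4.1. Decrease of the Proximity

**Lemma 10.** *Let $u=(z^*-z^0)/\rho$ and $H=\sum_i\min\{u_i^2,|u_i|\}$. If $K\ge8H$, then $\Phi(\bar\xi)\le\rho^2/8$.*

*Proof.* Put $y=(z-z^0)/\rho$, so that $|y_i|\le1$ for $i\notin T$. Consider

$$P=\sum_{i\notin T}\left(y_i^2-2y_iu_i+2\min\{u_i^2,|u_i|\}\right).$$

The product $2|y_iu_i|$ is at most $2|u_i|$, and also at most $\frac12y_i^2+2u_i^2$. Therefore the $i$-th term of $P$ is at least $\frac12y_i^2$. In particular $P\ge0$, and adding an index to $T$ decreases $P$ by at least $\frac12$.

Changing $z_T$ does not affect $P$. Since $r_T=0$, Lemma 4 shows that step $j$ changes $P$ by

$$\frac{\alpha_j^2\|r\|^2-2\alpha_jr^T(z^*-z)}{\rho^2}\ \le\ -\frac{4\alpha_j\Phi(\xi^j)}{\rho^2}.$$

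Initially $P=2H$. Hence at the end of the stage

$$\frac4{\rho^2}\sum_j\alpha_j\Phi(\xi^j)+\frac{|T|}2\le2H.$$

So at most $4H\le K/2$ steps have $\alpha_j<1$, and $\sum_j\alpha_j\ge K/2$. The convexity of $\Phi$ now gives $\Phi(\bar\xi)\le\rho^2H/K\le\rho^2/8$. □

**Lemma 11.** *Let $C>0$, $\Phi(\xi^0)\le C$ and $t\ge g(\chi(\eta))$. The stage with $\rho=2\sqrt C$ and $K=\lceil28t\rceil$ yields $\Phi(\bar\xi)\le C/2$.*

*Proof.* Write $\chi_i=\chi_i(\eta)$ and $\phi_i=\phi_i(\xi^0)$. Lemma 5 gives $u_i^2\le\chi_i\phi_i/C$. So the indices with $\chi_i\le2t$ contribute at most $2t$ to $H$.

For the other indices $\chi_i\le2(\chi_i-t)$, so by (2) their $\chi_i$ sum to at most $2t^2$. By the Cauchy–Schwarz inequality they contribute at most

$$\sum_{\chi_i>2t}\sqrt{\chi_i\phi_i/C}\le\sqrt2\,t.$$

Thus $8H\le28t$, and Lemma 10 applies. □

**Lemma 12.** *Given $\xi>0$ and $t\ge1$, there is a procedure that uses $O(t)$ Newton systems and $O(\log2t)$ scalings, and ends with a test. The test accepts if $\Phi(\xi)\le t^2$.*

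*Proof.* If $\Phi(\xi)\le C$, then (4) gives $g(\chi(\xi))\le2+\sqrt C$. We may therefore apply Lemma 11 with the current estimate as its own anchor and with $K=\lceil28(2+\sqrt C)\rceil$.

Do so for $C=t^2,t^2/2,\dots$, as long as $C>\tau_0/5$, and then apply the test. The numbers $K$ sum to $O(t)$, whether or not $\Phi(\xi)\le t^2$. Lemma 7 completes the proof. □

## 5. Iteration Bounds

We first allow an arbitrary anchor. The result then also applies to warm starts, where $\eta$ comes from a problem with different data.

**Theorem 13.** *Suppose that an affine pair, a vector $\eta>0$ and a number $C_0\ge\Phi(\eta)$ are given, and put $g=g(\chi(\eta))$. Without knowledge of $g$, a centered pair can be computed with $O(g\log(2+C_0/g^2))$ Newton systems and $O(\log^2(2+C_0))$ scalings.*

*Proof.* Make one attempt for each $t=1,2,4,\dots$, until a test accepts. An attempt starts from the estimate $\eta$. It runs the stages of Lemma 11 with anchor $\eta$ for $C=C_0,C_0/2,\dots$, as long as $C>t^2$. It then calls Lemma 12.

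An attempt costs $O(t\log(2+C_0/t^2))$ systems, and it succeeds if $t\ge g$. Let $\bar t\in[g,2g)$ be a power of two. The total cost is of order at most

$$\sum_{j\ge0}2^{-j}\bar t\,\log\left(2+\frac{4^jC_0}{\bar t^2}\right)=O\left(g\log\left(2+\frac{C_0}{g^2}\right)\right).$$

Since $g\le2+\sqrt{C_0}$, there are $O(\log(2+C_0))$ attempts, each with $O(\log(2+C_0))$ scalings. □

*Proof of Theorem 1.* Take $\eta$ from Lemma 8 and $C_0=2\kappa n/\sqrt{1-\theta}$. Since $g(\chi(\eta))\le\kappa g(\gamma)$, every attempt with $t\ge\kappa g(\gamma)$ succeeds. The preceding summation then gives the stated bound. The two special cases follow from $g(\gamma)\le\sqrt{\mathbf e^T\gamma}=O(\sqrt n)$ and $g(\gamma)\le\|\gamma\|_\infty$. □

If a bound $\chi(\eta)\le t\mathbf e$ is known, the set $T$ is not needed. Take all $\alpha_j=1$. Lemmas 4 and 5 give

$$4\sum_j\Phi(\xi^j)\le\|z^*-z^0\|^2\le4t\,\Phi(\xi^0),$$

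so $\lceil2t\rceil$ steps halve $\Phi$. In this case $O(t\log n)$ systems suffice for a barrier update, with only $O(n)$ further operations per system.

*Proof of the upper bound in Theorem 3.* Take $\eta$ from Lemma 8 and again try $t=1,2,4,\dots$. An attempt now consists of one stage with $\xi^0=\eta$, $\rho=t$ and $K=8t$, followed by Lemma 12. It costs $O(t)$ systems.

In this stage $z^0=0$ and $|z_i^*|\le\chi_i(\eta)\le\kappa\gamma_i$. For every $q\in[0,1]$ one has $\min\{u^2,|u|\}\le|u|^{1+q}$, and hence

$$H\le\frac{\kappa^2}{t^{1+q}}\sum_i\gamma_i^{1+q}.$$

By Lemma 10, the attempt succeeds as soon as $t^{2+q}\ge\kappa^2\sum_i\gamma_i^{1+q}$ for some $q\in[0,1]$.

The choice $q=0$ gives the bound $O(\sqrt n)$. For $q=p$ we use that $w^{1+p}\le8\psi_p(w)+4$ for $w\ge1$, which follows from $\log w\le\frac38w$. Thus $\sum_i\gamma_i^{1+p}\le8\Gamma+4n=O(\Gamma)$, which gives the bound $O(\Gamma^{1/(2+p)})$. □

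## 6. Lower Bounds

In this section $b=A\mathbf e$ and $c=\mathbf e$. The starting pair is the $1$-center $x=s=\mathbf e$, and the target is $\mu=1-\theta$. We must keep the new center hidden and also bound each of its coordinates.

**Proposition 14.** *There are constants $\Lambda$ and $\Lambda'$ with the following property. Let $k\ge1$ be an integer and $n\ge N:=\Lambda k^2$. For every deterministic method there is a barrier update with*

$$\gamma_i\le\Lambda'k\quad(i\le N),\qquad \sum_{i\le N}\gamma_i\le\Lambda'k^2,\qquad \gamma_i=\mu^{-1/2}\quad(i>N),$$

*which the method does not perform with fewer than $k$ Newton systems.*

We first treat $n=N$. Put

$$\beta=7360/\theta,\qquad M=3\beta^2,\qquad \delta=1/(4M+2).$$

The constant $\Lambda$ is an even integer, sufficiently large in terms of these numbers and $\tau$.

### 6.1. Answering the Newton Systems

**Lemma 15.** *Let $I$ be an index set with $|I|\ge10^5$, and let $I^0\subseteq I$ with $|I^0|\ge\frac56|I|$. Let $B$ be a symmetric positive definite matrix on $\mathbf R^I$ and $h\ne0$. There are nonzero vectors $\pi,\sigma$ with $B\pi+\sigma=h$ and $\pi^T\sigma=0$, and distinct indices $j_1,\dots,j_4\in I^0$, such that*

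$$\sigma_{j_1},\,-\sigma_{j_2}\ge\frac{\|\sigma\|}{40},\qquad \pi_{j_3},\,-\pi_{j_4}\ge\frac{\|\pi\|}{40}.$$

*Proof.* Multiplying $B$ by a positive number only rescales $\pi$. So we may assume that $G=(\mathrm{Id}+B)^{-1}$ has trace $|I|/2$. Its eigenvalues lie in $(0,1)$. Hence at least $|I|/3$ diagonal entries are at most $\frac34$, and at least $|I|/3$ are at least $\frac14$.

Put $q=Gh$. Choose distinct indices in $I^0$, with $j_1,j_2$ of the first kind and $j_3,j_4$ of the second, such that

$$|q_{j_l}|\le\|q\|/48,\qquad |G_{j_lj_{l'}}|\le1/48\quad(l\ne l').$$

This can be done one index at a time. The first condition excludes at most $48^2$ indices. So does each index already chosen, because the rows of $G$ have norm at most one.

Let $z=-e_{j_1}+e_{j_2}+e_{j_3}-e_{j_4}$, where $e_j$ is the $j$-th unit vector, and put

$$\pi=q+\alpha Gz,\qquad \sigma=q-\alpha(z-Gz).$$

Then $B\pi+\sigma=h$ for every $\alpha$, and

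$$\pi^T\sigma=\|q\|^2+\alpha q^T(2Gz-z)-\alpha^2z^T(G-G^2)z.$$

Let $\alpha$ be the positive zero of this quadratic. Since $\|z\|=2$, we have $0\ge\|q\|^2-2\alpha\|q\|-\alpha^2$, whence $\|q\|\le3\alpha$. Therefore $\|\pi\|,\|\sigma\|\le5\alpha$. Each of the four signed entries in the statement is at least $(\frac14-\frac3{48}-\frac3{48})\alpha=\alpha/8$. □

We answer $k$ Newton systems in $k$ rounds without fixing $L$. Each round moves two indices into a set $J$ and two into a set $J'$. Let $I_\ell$ be the set of indices not yet chosen at the start of round $\ell$. Then $|I_\ell|\ge N/2$.

With each $j\in J$ we create a vector $w^j$, and with each $j\in J'$ a vector $u^j$. We call these vectors *rows*. Let $W$ be the span of the $w^j$ and $U$ the span of the $u^j$.

**Lemma 16.** *The $k$ systems can be answered by vectors $\Delta x\in U$ and $\Delta s\in W$ with $d^{-1}\Delta x+d\Delta s=h$, in such a way that $U\perp W$ and each row $w^j$ created in round $\ell$ has the following properties.*

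*(i) $w_j^j=1$, and $w_i^j=0$ for all other $i\in J$ chosen in rounds up to $\ell$.*

*(ii) The restriction of $w^j$ to $I_\ell$ has norm at most $M$.*

*(iii) Its restriction to $I_{\ell+1}$ is within distance $20$ of $\beta_j\mathbf e/\sqrt N$, for some $\beta_j\ge\beta/80$.*

*(iv) The sum of $|w_i^j|$ over all indices $i$ chosen after round $\ell$ is at most $\delta$.*

*The same holds for the rows $u^j$, with $J'$ in place of $J$.*

*Proof.* Consider the system $(d,h)$ of round $\ell$, and write $I=I_\ell$.

*Reduction to $I$.* By (i), every $\pi\in\mathbf R^I$ has a unique extension $E\pi\in W^\perp$ that vanishes on $J'$. Likewise every $\sigma\in\mathbf R^I$ has a unique extension $E'\sigma\in U^\perp$ that vanishes on $J$. Clearly $(E\pi)^TE'\sigma=\pi^T\sigma$.

Let $D=\operatorname{diag}(d)$. Let $\Pi$ be the orthogonal projection onto $Y=(D^{-1}U+DW)^\perp$, a space of dimension $|I|$. Put $F=\Pi D^{-1}E$ and $F'=\Pi DE'$. Since $D^{-1}U\perp DW$, $D^{-1}E\pi\perp DW$ and $DE'\sigma\perp D^{-1}U$, we have $F^TF'=\mathrm{Id}$. So $F$ is a bijection onto $Y$, and $F\pi+F'\sigma=\Pi h$ is equivalent to

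$$F^TF\pi+\sigma=F^Th. \tag{5}$$

Every solution of (5) thus gives an answer with $\Delta x\in E\pi+U$ and $\Delta s\in E'\sigma+W$.

We take the solution provided by Lemma 15, for a set $I^0$ specified below. If $F^Th=0$, we answer with the zero solution, and use an arbitrary nonzero right-hand side in Lemma 15 to create the rows. Add $j_1,j_2$ to $J$ and $j_3,j_4$ to $J'$.

*The new rows.* Put $\hat\sigma=\sigma/(\sigma_{j_1}-\sigma_{j_2})$ and $\hat\pi=\pi/(\pi_{j_3}-\pi_{j_4})$. Both vectors have norm at most $20$, and

$$(\hat\sigma_{j_1},\hat\sigma_{j_2})=(a,a-1),\qquad(\hat\pi_{j_3},\hat\pi_{j_4})=(a',a'-1),\qquad a,a'\in[\tfrac1{80},\tfrac{79}{80}].$$

Let $b_0\in\mathbf R^I$ equal $\beta/\sqrt N$ on $I_{\ell+1}$ and zero elsewhere. Define

$$\tilde\sigma=b_0+e_{j_1}+e_{j_2}+c_3e_{j_3}+c_4e_{j_4},\qquad \tilde\pi=b_0+e_{j_3}+e_{j_4}+c_1e_{j_1}+c_2e_{j_2},$$

where the $c_l$ are determined by

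$$c_1+c_2=c_3+c_4=-\tfrac12\|b_0\|^2,\qquad \tilde\sigma^T\hat\pi=\tilde\pi^T\hat\sigma=0.$$

For example, $c_4=-\frac12a'\|b_0\|^2+(b_0+e_{j_1}+e_{j_2})^T\hat\pi$. All four numbers are at most $\frac12\beta^2+20(\beta+2)\le\beta^2$ in absolute value. Also $\tilde\sigma^T\tilde\pi=0$, so the span of $\hat\sigma,\tilde\sigma$ is orthogonal to the span of $\hat\pi,\tilde\pi$. Set

$$w^{j_1}=E'((1-a)\tilde\sigma+\hat\sigma),\qquad w^{j_2}=E'(a\tilde\sigma-\hat\sigma),$$

$$u^{j_3}=E((1-a')\tilde\pi+\hat\pi),\qquad u^{j_4}=E(a'\tilde\pi-\hat\pi).$$

The enlarged spaces $U$ and $W$ are orthogonal, and they contain $E\pi$ and $E'\sigma$, respectively. Properties (i) and (iii) are immediate. Property (ii) follows from $2\beta^2+\beta+22\le M$.

*The choice of $I^0$.* For an existing row $w$, of either type, let $S_w$ be the current value of the sum in (iv). Put

$$\lambda=\frac{2\log4k}\delta,\qquad Z=\sum_w\exp(\lambda S_w).$$

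Let $I^0$ consist of the indices $i\in I$ with

$$\sum_w\exp(\lambda S_w)|w_i|\le\frac{24MZ}{\sqrt N}\qquad\text{and}\qquad |w_i|\le\frac1{4\lambda}\ \text{ for all rows }w.$$

By (ii), the first sum has average at most $2MZ/\sqrt N$ over $I$. So the first condition excludes at most $|I|/12$ indices. The second excludes at most $64k\lambda^2M^2$ indices. For large $\Lambda$ this is also at most $|I|/12$, because $\log^2 4k\le4k$. Thus Lemma 15 applies.

In one round each $\lambda S_w$ increases by at most one. Since $\exp(y)\le1+2y$ on $[0,1]$, the new value of $Z$ is at most $(1+192\lambda M/\sqrt N)Z+4$. After $k$ rounds we therefore have $Z\le4k\exp(192\lambda M/\sqrt\Lambda)$. Hence

$$S_w\le\frac\delta2+\frac{192M}{\sqrt\Lambda}\le\delta,$$

which proves (iv). □

The answers are the true solutions of (1) for every null space $L$ with $U\subseteq L\subseteq W^\perp$.

### 6.2. Two Problems with the Same Answers

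From now on $J,J',U,W$ have their final values, and $I=I_{k+1}$. Thus $|I|=N-4k$.

**Lemma 17.** *Let $x-\mathbf e\perp W$, $\ 0\le x_{J'}\le\mathbf e$ and $\|x_I-\mathbf e\|\le2\sqrt N$. Then*

$$|x_j-1|\le(4M+2)\sqrt N\qquad(j\in J).$$

*If moreover $0\le x_I\le\mathbf e$ and the mean of $x_I$ is at most $1-\theta/2$, then $x_j\ge1+\sqrt N$ for $j\in J$. The same holds for $s-\mathbf e\perp U$, with $J$ and $J'$ interchanged.*

*Proof.* We first show that $|w_i^j|\le2M^2$ for $j\in J$ and $i\in J'$. Let $j$ be chosen in round $\ell$. For $i\in I_\ell$ the claim follows from (ii). Let $m_j$ be the maximum of $|w_i^j|$ over the indices $i\in J'$ chosen before round $\ell$.

For such an $i$, consider the equation $(u^i)^Tw^j=0$. By (i), only three kinds of indices contribute: $i$ itself, the indices of $J'$ chosen in a later round than $i$ but before round $\ell$, and those in $I_\ell$. So (ii) and (iv) give $m_j\le\delta m_j+M^2$, and the claim follows.

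The equation $(w^j)^T(x-\mathbf e)=0$ reads

$$x_j-1=(w_I^j)^T(\mathbf e-x_I)+\sum_{i\in J'}w_i^j(1-x_i)-\sum_{i\in J\cap I_{\ell+1}}w_i^j(x_i-1).$$

In absolute value, the first term is at most $2M\sqrt N$ and the second is at most $4kM^2\le\sqrt N$. The third is at most $\delta\max_{i\in J}|x_i-1|$. Since $\delta\le\frac12$, the first assertion follows. By the choice of $\delta$, the third term is then at most $\sqrt N$.

Under the additional assumptions, (iii) shows that the first term is at least

$$\frac\beta{80\sqrt N}\cdot\frac\theta2\cdot\frac N2-20\sqrt N=3\sqrt N.$$

This proves the second assertion. The statement for $s$ is symmetric. □

*Proof of Proposition 14.* Use round 1 for the system $d=h=\mathbf e$. Use the other rounds for the first $k-1$ systems of the method, adding arbitrary systems if it stops earlier.

*Construction of $L$.* Split $I$ into two equal parts $I^1$ and $I^2$. For $\omega\in[\mu^{-1/4},\mu^{-1/2}]$ put

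$$x_i=\sqrt\mu\,\omega\ \ (i\in I^1),\qquad x_i=\sqrt\mu/\omega\ \ (i\in I^2),\qquad s_I=\mu/x_I,\qquad x_{J'}=0,\qquad s_J=0.$$

Determine $x_J$ from $x-\mathbf e\perp W$, and $s_{J'}$ from $s-\mathbf e\perp U$.

The entries of $x_I$ and $s_I$ lie in $[\mu,1]$. Both vectors have mean $\bar m=\frac12\sqrt\mu(\omega+\omega^{-1})\le1-\theta/2$. So both parts of Lemma 17 apply. A direct calculation gives

$$(x-\mathbf e)^T(s-\mathbf e)=|I|(1+\mu-2\bar m)-\sum_{j\in J}(x_j-1)-\sum_{j\in J'}(s_j-1).$$

At $\omega=\mu^{-1/2}$ the first term vanishes, so the expression is negative. At $\omega=\mu^{-1/4}$ it is at least

$$\frac N2(1-\mu^{1/4})(1-\mu^{3/4})-4k(4M+2)\sqrt N,$$

which is positive for large $\Lambda$. Choose $\omega$ where it vanishes.

The spaces $U+\mathbf R(x-\mathbf e)$ and $W+\mathbf R(s-\mathbf e)$ are now orthogonal, and each has dimension at most $2k+1$. Choose $L$ of dimension $N/2$ containing the first and orthogonal to the second. All answers are correct for this $L$, and $(x,s)$ is feasible.

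*The exact center.* Let $(x^*,s^*)$ be the $\mu$-center, and put $\phi_i=x_i/x_i^*+x_i^*/x_i-2$ for $i\in I$. Equation (3) becomes

$$\mu\sum_{i\in I}\phi_i+\sum_{j\in J}x_js_j^*+\sum_{j\in J'}s_jx_j^*=4k\mu. \tag{6}$$

All terms are nonnegative. Hence $x_j^*\le4k/\sqrt N\le1$ on $J'$, and likewise $s_j^*\le1$ on $J$.

On $I$, (4) gives $x_i^*,s_i^*\le2+\phi_i\le2+4k$. Consequently $\|x_I^*-\mathbf e\|$ and $\|s_I^*-\mathbf e\|$ are at most $\sqrt N+4k\le2\sqrt N$. Lemma 17 now bounds $x_J^*$ and $s_{J'}^*$ by $O(\sqrt N)=O(k)$. Thus $\gamma_i=O(k)$ for all $i$, and Lemma 8 gives $\mathbf e^T\gamma=O(k^2)$.

*The second problem.* Repeat the construction with $I^1$ and $I^2$ interchanged. This gives $\omega'$, a vector $x'$ and a null space $L'$ with the same answers and the same growth bounds.

For each problem, take as rows of $A$ an orthonormal basis of the orthogonal complement of its null space. Let this basis begin with the Gram–Schmidt vectors of the successive answers $\Delta s$. Then the vectors $\Delta y=-A\Delta s$ agree for the two problems. So does $b=A\mathbf e$, because $A\mathbf e=A\Delta s$ for the answer of round 1. A method that stops after fewer than $k$ systems therefore returns the same pair $(\hat x,\hat s)$ for both.

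Suppose that this pair is $\mu$-centered for both problems, and put $\xi=\sqrt{\mu\hat x/\hat s}$. By (4), (6) and Lemma 6, each of $\log x_I$ and $\log x_I'$ is within distance $\sqrt{4k}+\sqrt\kappa$ of $\log\xi_I$. On the other hand,

$$\|\log x_I-\log x_I'\|=\sqrt{|I|}\,\log(\omega\omega')\ge\frac12\sqrt{\frac N2}\,\log\frac1\mu.$$

For large $\Lambda$ this is a contradiction.

*Larger $n$.* Take the direct sums of $L$ and $L'$ with a fixed coordinate subspace of $\mathbf R^{n-N}$. The Newton systems and the centers split accordingly, so the argument is unchanged. On each added coordinate the $\mu$-center is $(\mu,1)$ or $(1,\mu)$, so $\gamma_i=\mu^{-1/2}$. □

*Proof of Theorem 2.* Apply Proposition 14 with $k=\lfloor\min\{t/\Lambda',\sqrt{n/\Lambda}\}\rfloor$. □

*Proof of the lower bound in Theorem 3.* Since $\psi_p(w)\le w^{1+p}$ for $w\ge1$, the update in Proposition 14 satisfies

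$$\Psi_p(\gamma)\le\frac n{1-\theta}+(\Lambda'k)^p\Lambda'k^2\le\frac\Gamma2+\Lambda'^2k^{2+p},$$

where we take $\Lambda'\ge1$. So it belongs to the class when

$$k=\left\lfloor\min\left\{\left(\frac\Gamma{2\Lambda'^2}\right)^{\frac1{2+p}},\ \sqrt{\frac n\Lambda}\right\}\right\rfloor.$$

This proves the theorem. □

## 7. Concluding Remarks

The number of Newton systems in a large update can be bounded through the growth of the variables between its two centers, with only a logarithmic dependence on the dimension. For the growth classes defined by the barrier functions of [8], we have determined the exact order for deterministic methods that use $A$ only through Newton systems.

We do not know whether the logarithmic factor between Theorems 1 and 2 is necessary, or whether randomized methods can beat the lower bounds. We have counted Newton systems only. In general our method also solves explicit nonlinear equations in the $|T|\le K$ variables $z_T$, and we have not estimated their arithmetic cost. We report no numerical tests. It would be useful to measure the growth index on the Netlib problems used in [8].
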